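# Lower Bounds for Computing the Switching Separatrix of Monotone Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sootla, Oyarzún, Angeli and Stan showed that a decreasing curve separates the pulses that switch a monotone bistable system from those that do not. We ask how much easier this curve is to compute when the vector field is smooth. We consider a compact interval of pulse lengths, and $C^2$ irreducible cooperative systems on an invariant box with two linearly stable steady states, all others being linearly unstable. For every $\alpha\in(0,1)$ we construct three examples. The first is a $C^\infty$ three-state system with two unknown constants. Any algorithm that observes only whether pulses switch it needs at least $c\,\varepsilon^{-1/(1+\alpha)}$ simulations to reach uniform accuracy $\varepsilon$. The second is a polynomial four-state system whose curve needs that many convex or concave pieces to be approximated at all. The third is a polynomial six-state system whose curve is nowhere twice differentiable on the interval. The last two properties persist under $C^2$-small perturbations. The limiting exponent one is sharp. So is the dimension four, since $\varepsilon^{-o(1)}$ pieces suffice for $C^\infty$ systems with at most three states.

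## I. Introduction

This paper concerns the cost of finding all rectangular pulses that move a bistable system from one stable steady state to the other. The question comes from synthetic biology, where a pulse of magnitude $\mu$ and length $\tau$ is much easier to apply than a feedback law.

Sootla et al. [1] proved that, for a monotone system, the answer is given by one non-increasing curve, the *switching separatrix*. If the system is strongly monotone and its basin boundary is unordered, the curve is the graph of a decreasing function. They computed it by algorithms that only test whether sampled pulses switch the system. They also reported an error that appeared to fall exponentially with the number of samples, and suggested fitting a closed-form expression to the output. Later work studied level sets of Koopman eigenfunctions in the space of pulses [2], [3] and the order structure of the basins [4].

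For a Lipschitz curve, bisection on a grid gives accuracy $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ simulations. Smooth boundaries can be recovered much faster [5], and the models in [1] are analytic. One might therefore expect a large improvement. We show that, in the worst case, the exponent cannot be improved by any fixed amount.

The closest earlier results concern invariant unordered hypersurfaces of strongly monotone systems. Tereščák [6] proved $C^1$ smoothness, and Benaïm [7] gave sufficient conditions for higher smoothness. Mierczyński [8] described isolated singularities at the corners of carrying simplices. Outside monotone dynamics, basin boundaries and invariant graphs of Weierstrass type are classical [9], [10]. We know of no earlier lower bound for computing the switching separatrix, and no earlier monotone system for which it is nowhere twice differentiable.

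*Contributions.* Under Assumptions B1–B3 below, we prove three main results.

1. With four or more states, there are $C^2$-open sets of systems whose separatrices need almost $1/\varepsilon$ convex or concave pieces. With six or more, the separatrices can be nowhere twice differentiable on a prescribed compact interval (Theorem 1).
2. For $C^\infty$ systems with at most three states, the number of pieces grows more slowly than any power of $1/\varepsilon$ (Theorem 2).
3. Nevertheless, finding the curve from switching outcomes alone can take almost $1/\varepsilon$ simulations in a $C^\infty$ two-parameter family of three-state systems (Theorem 3).

The matching upper bounds follow from Hölder continuity of the slope (Proposition 1). That proposition rests on the same mechanism as [6], [7], and we prove it because we need uniform constants.

Our constructions adapt Smale's embedding of arbitrary dynamics in a hyperplane [11], the horseshoe and solenoid [12], and the mechanism of [9], [10]. The main new step is to make the repulsion from the hyperplane barely stronger than the stretching within it, while keeping the system monotone. Theorem 2 uses the method of Yomdin and Gromov [13], [14].

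*Organisation.* Section II states the problem and explains the mechanism. Section III contains the results on the shape of the separatrix, and Section IV those on its computation. Section V constructs the examples. The proofs are in the Appendix.

*Notation.* We write $x\succeq y$ if $x_i\ge y_i$ for all $i$, $x\succ y$ if also $x\ne y$, and $x\gg y$ if all the inequalities are strict. The vector of ones is $\mathbf 1$. The maximum norm and its operator norms are denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$. The positive constants $c,C$ may change from line to line.

## II. Preliminaries

### A. Problem Formulation

Consider
$$\dot x=f(x)+bu,\qquad x\in\mathcal D,\quad u\in[0,\bar u],\tag{1}$$
where $\mathcal D\subset\mathbb R^n$ is a compact box and $b\succ0$. The pulse $(\mu,\tau)$ is the input equal to $\mu$ on $[0,\tau]$ and to zero afterwards. Fix a *window* $J=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+$. We call the system *regular* if the following **assumptions** hold.

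- **B1.** The field $f$ is $C^2$ near $\mathcal D$. On $\mathcal D$, its Jacobian is irreducible and has nonnegative off-diagonal entries. For every $u\in[0,\bar u]$, the field $f+bu$ points strictly inwards on $\partial\mathcal D$.
- **B2.** The unforced system has two steady states $s^0\prec s^1$ with Hurwitz Jacobians. At every other steady state, the Jacobian has an eigenvalue with positive real part.
- **B3.** The pulse $(\bar u,\tau_-)$ *switches* the system, that is, the resulting trajectory from $s^0$ converges to $s^1$.

The system is *strictly regular* if, in addition, the off-diagonal entries are positive. Strict regularity persists under perturbations that are $C^2$-small on $\mathcal D$. So does the inclusion of a given compact set in a domain of attraction $\mathcal A(s^i)$.

Let $\Sigma=\mathcal D\setminus(\mathcal A(s^0)\cup\mathcal A(s^1))$. Lemma 3 in the Appendix shows that $\Sigma$ is unordered. Regular systems are thus in the most favourable case of [1, Theorem 2], with magnitudes restricted to $[0,\bar u]$. For each $\tau\in J$ there is exactly one magnitude $\mu_f(\tau)$ for which the pulse ends on $\Sigma$. Larger magnitudes switch the system, and smaller ones lead back to $s^0$.

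We use two measures of difficulty. A *simulation* takes a pulse and reports whether it switches the system. The *piece count* $N_f(\varepsilon)$ is the least number of intervals in a partition of $J$ such that, on each of them, $\mu_f$ is uniformly within $\varepsilon$ of some convex or concave function.

### B. Mechanism of the Loss of Smoothness

The following picture is only motivation. Suppose that the flow stretches lengths within $\Sigma$ at rate one and repels from $\Sigma$ at rate $\lambda$. An arc of length $l$ reaches unit length after time $\log(1/l)$. A bend of unit size that it meets at that time appears in the original arc with height $l^\lambda$.

Monotonicity forces $\lambda>1$, and we aim for $\lambda\approx1+\alpha$. A source in $\Sigma$ can then hide one narrow bend at an unknown position. Chaotic motion in $\Sigma$ produces bends at every scale.

Chaos requires folding as well as stretching, and in our embedding folding must be paid for by extra repulsion. We make about $M$ tiny folds at once, at a cost independent of $M$, and only then magnify them by $M$.

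## III. Theoretical Results

We begin with the smoothness that is always present.

**Proposition 1.** *Let (1) be regular. Then $\mu_f'<0$ on $J$. There are $\alpha>0$ and a $C^2$-neighbourhood of $f$ such that the separatrices $\mu_g$ of the regular systems in this neighbourhood are bounded in $C^{1,\alpha}(J)$ and depend continuously on $g$ in $C^1(J)$.*

Linear interpolation gives $N_f(\varepsilon)\le C\varepsilon^{-1/(1+\alpha)}$. The next theorem shows that no $\alpha>0$ serves all systems, even if we restrict attention to polynomial or to generic ones.

**Theorem 1.** *Let $\alpha\in(0,1)$, let $n\ge4$ and let $J$ be a window. For $b=\mathbf 1$ and suitable $\mathcal D$ and $\bar u$, there is a nonempty $C^2$-open set of strictly regular fields $g$, which therefore contains polynomial fields, with the following properties.*

1. *$N_g(\varepsilon)\ge c\,\varepsilon^{-1/(1+\alpha)}$ for $0<\varepsilon\le1$.*
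2. *If $n\ge6$, then for every interval $I\subset J$ and every convex or concave function $\varphi$ on $I$,*
$$\sup_I|\mu_g-\varphi|\ge c\,|I|^{1+\alpha}.\tag{2}$$
*In particular, $\mu_g$ is twice differentiable at no point of $J$, and is convex or concave on no subinterval.*

Four states are necessary for the first statement to hold in a smooth system.

**Theorem 2.** *Let (1) be regular and $C^\infty$, with $n\le3$. Then for every $\alpha>0$ there is $C$ such that $N_f(\varepsilon)\le C\varepsilon^{-\alpha}$ for $0<\varepsilon\le1$. The pieces can be taken to be arcs of polynomially parametrised curves whose degree does not depend on $\varepsilon$.*

## IV. Computation of the Switching Separatrix

By Theorem 2, the separatrix of a smooth regular three-state system has a short description. Switching outcomes need not reveal it quickly. We allow adaptive, randomised algorithms that know the family to which the system belongs. They may also test pulses whose lengths lie outside $J$.

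**Theorem 3.**

1. *For every $C^2$-compact family of regular systems with common $\mathcal D,b,\bar u,J$, there is $\alpha>0$ such that $O(\varepsilon^{-1/(1+\alpha)})$ simulations determine the separatrix on $J$ with uniform error at most $\varepsilon$.*
2. *For every $\alpha\in(0,1)$ and every window $J$, there are a $C^\infty$ field $f$ on $\mathbb R^3$ and $p_0>0$ with the following property. The systems*
$$\dot x=f(x)+(p_1,\;p_2,\;-p_1-p_2)^T+u\mathbf 1,\qquad\|p\|\le p_0,\tag{3}$$
*are strictly regular for suitable $\mathcal D$ and $\bar u$. For small $\varepsilon$, any algorithm that achieves uniform error at most $\varepsilon$ on $J$ with probability at least $1/2$ for every $p$ needs at least $c\,\varepsilon^{-1/(1+\alpha)}$ simulations in the worst case.*

The supremum of the complexity exponents over compact families is therefore exactly one, and it is not attained. In particular, the exponential convergence observed in [1] cannot be a general guarantee for algorithms of that kind.

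Theorem 3 depends on the restriction to switching outcomes, since a measurement of the state would reveal $p$. Theorem 1 gives an obstruction that remains when the model is known exactly.

**Corollary 1.** *Let $g$ be as in Theorem 1. Let $\varphi$ be a rational function of degree at most $N$, a spline of fixed degree with $N$ pieces and arbitrary knots, a linear combination of $N$ real exponentials, or a constant plus a linear combination of $N$ Gaussians of common width. Then $\sup_J|\mu_g-\varphi|\ge cN^{-1-\alpha}$.*

Indeed, each such $\varphi$ has $O(N)$ convex or concave pieces. In the last two cases this follows from Rolle's theorem: a nonzero sum $\sum_i q_i(\tau)e^{a_i\tau}$ with polynomial coefficients has fewer than $\sum_i(1+\deg q_i)$ real zeros.

## V. Construction of the Counterexamples

We take $b=\mathbf 1$ and use the coordinates
$$x=r\mathbf 1+E\zeta,\qquad E\zeta=\Big(\zeta_1,\dots,\zeta_{n-1},-\sum_i\zeta_i\Big)^T.$$
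Fix a smooth function $\omega\ge0$ supported in $(0,1)$ with $\int\omega=1$. Rescaling time gives $\mu_{\nu f}(\tau)=\nu\mu_f(\nu\tau)$. It is therefore enough to construct each example on a window $\nu J$, with $\nu>0$ of our choice.

### A. A Switch with Prescribed Boundary Dynamics

Let $V$, $\lambda\ge1$ and $A$ be a smooth vector field, function and $n\times n$ matrix field on $\mathbb R^{n-1}$. We call them *compatible* if $V(\zeta)+\zeta$, $\lambda$ and $A$ are constant outside a compact set, the off-diagonal entries of $A$ are positive, and
$$AE=E\,DV,\qquad\mathbf 1^TA=\lambda\mathbf 1^T.$$
Define $W$ by $A\mathbf 1=\lambda\mathbf 1+EW$, and consider
$$\begin{aligned}\dot r&=H(r)+\chi(r)\sigma(r)\big(\lambda(\zeta)-K\big)+u,\\ \dot\zeta&=-\zeta+\chi(r)\big(V(\zeta)+\zeta+\sigma(r)W(\zeta)\big)+\omega(r+2)e'.\end{aligned}\tag{4}$$
Here $K\ge\max\lambda$ is large, $r_0>0$ is small, and the other ingredients are smooth and satisfy the following.

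- $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.
- $\sigma$ is odd, $\sigma(r)=r$ near zero, $0\le\sigma'\le1$, and $\sigma'=0$ for $|r|\ge r_0$.
- $H$ is odd, $H(r)=Kr$ on $[0,3]$, and $H'\ge-1/2$. For some $\rho>4$, it is positive on $(0,\rho)$ and equals $(\rho-r)/2$ for $r\ge\rho-1$.
- $e'=e-\int_{-2}^0\chi(r)\big(V(0)+\sigma(r)W(0)\big)\,dr$, where $|e|\le1$.

**Lemma 1.** *For compatible data, $K$ and $r_0$ can be chosen independently of $e$ so that the following hold.*

1. *In the coordinates $x$, the off-diagonal Jacobian entries of (4) have a positive lower bound on $\mathbb R^n$. For every window, the system is strictly regular if $\bar u$, and then the box $[-R,R]^n$, are large enough.*
2. *The two domains of attraction are $\{r<0\}$ and $\{r>0\}$. For $u=0$ we have $r\dot r\ge r^2$ when $|r|\le1$, and near $r=0$,*
$$\dot r=\lambda(\zeta)r,\qquad\dot\zeta=V(\zeta)+rW(\zeta).$$
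3. *The threshold pulse of small length $\tau$ ends at $(0,\gamma(\tau))$, where $\gamma$ is smooth up to $\tau=0$, $\gamma(0)=0$ and $\gamma'(0)=e/\rho$.*

We next determine how much repulsion a given $V$ requires. For an $(n-1)\times(n-1)$ matrix $S$, let $\hat S=[\,ES\;\;0\,]$ and define its *cost* by
$$\mathcal C(S)=\sum_{i=1}^n\max_{j\ne i}(-\hat S_{ij}).$$

**Lemma 2.** *The cost is subadditive and positively homogeneous. It satisfies $\mathcal C(S)\le C\|S\|$ and $\mathcal C(\operatorname{diag}(d_i))=\max_id_i$. If $V+\zeta$ and $\lambda\ge1$ are smooth and constant outside a compact set, and $\lambda>\mathcal C(DV)$ everywhere, then a compatible $A$ exists.*

Thus contraction along coordinate axes is free, and stretching along them costs exactly its own rate.

### B. A Hidden Source in Three Dimensions

Let $n=3$ and let $V(\zeta)=\zeta$ for $|\zeta|\le5$, with $V+\zeta$ compactly supported. Define $A$ by $AE=E\,DV$ and $A\mathbf 1=\lambda\mathbf 1$, so that $W=0$. For $|\zeta|\le5$ this gives $A=I+\frac{\lambda-1}3\mathbf 1\mathbf 1^T$.

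The data are compatible if $\lambda\ge1+\alpha$ everywhere and $\lambda$ is a large constant for $|\zeta|\ge5$. We also take $\lambda=1+\alpha$ for $|\zeta|\le4$.

Let $f_0$ be the unforced field (4) with $e=(e_1,0)$, where $e_1>0$ is small. Let $B\ge0$ be smooth, supported in the disc of radius $1/2$ about $(0,2)$, and positive at its centre. The family for Theorem 3 is
$$f_0+\beta B(\zeta)\mathbf 1+Ep,\tag{5}$$
with $\beta>0$ small.

### C. Folding in Four and Six Dimensions

Put $d=1$ if $n\in\{4,5\}$, and $d=2$ if $n\ge6$. Fix a smooth field $V_0$ on $\mathbb R^{n-1}$, with $V_0+\zeta$ compactly supported, that has a tube of closed orbits of common period $T_0\ge8$. We require the tube to contain a straight portion on which $V_0$ is the last coordinate vector. Tubular coordinates around a closed plane curve with a straight segment give such a field.

Let $s$ be the phase along the tube. On the straight portion write
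$$\zeta=(\delta y,s),\qquad -2\le s\le6,\qquad y=(z,w,w')\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-2-2d},$$
where $\delta>0$ is small. For a large integer $M$, define a smooth map $\Psi$ and coordinates $(\theta,v)$ as follows.

- For $d=1$, let $\psi$ be smooth and $5$-periodic, with $\psi(t)=t$ on $[-1,1]$, $|\psi'|\le1$ and $|\psi|\le3/2$. Put $\Psi(z)=\psi(Mz)$, $\theta=z\in\Theta=[-2,2]$ and $v=(w,w')$.
- For $d=2$, regard $z$ as a complex number and let $\Psi(z)=(z/|z|)^M$ for $|z|\ge1/3$. Put $z=(1+v_1)e^{2\pi i\theta}$, $v=(v_1,w,w')$ and $\psi(t)=t$. We lift the angle, so that $\theta\in\Theta=\mathbb R$.

The *section* is the set $\{s=0,\ \theta\in\Theta,\ \|v\|\le1/2\}$. We obtain $V$ from $V_0$ by replacing $\dot y=0$ with $\dot y=\sum_{j=1}^4\omega(s-j)Y_j(y)$, where $\epsilon_0>0$ is small and
$$\begin{aligned}Y_1&=\log(\epsilon_0/M)\,(0,w,w'),&Y_2&=(0,\Psi(z)/M,0),\\ Y_3&=\tfrac\pi2(w,-z,0),&Y_4&=(z\log M,\;w\log\epsilon_0,\;0).\end{aligned}$$
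These fields are cut off outside a ball in $y$ whose interior contains all trajectories from the section. For small $\delta$, the modification is supported inside the tube. The four stages contract, fold, exchange and magnify, and the return map is
$$(z,w,w')\mapsto\big(\Psi(z)+\epsilon_0w,\;-\epsilon_0z,\;\epsilon_0w'/M\big).\tag{6}$$

Let $\mathcal T$ be the compact set swept out by the section during one circuit. We have
$$DV=DV_0+\operatorname{diag}\Big(\sum_j\omega(s-j)DY_j,\;0\Big)+O(\delta).$$
On $\mathcal T$, stage 1 costs nothing, and stages 2 and 3 have costs bounded independently of $M$ and $\epsilon_0$. Stage 4 costs $\omega(s-4)\log M$. Hence there is $C_1\ge1$, independent of $M$ and $\epsilon_0$, such that for small enough $\delta$,
$$\mathcal C(DV)<C_1+\omega(s-4)\log M\quad\text{on }\mathcal T.$$
Let $\lambda$ equal the right-hand side near $\mathcal T$. Extend it by interpolating with a large constant, so that Lemma 2 applies. The repulsion over one circuit is then
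$$\Lambda=e^{C_1T_0}M.\tag{7}$$

Translate $\zeta$ so that its origin is the point with $s=-1$, $\theta=0$, $v=0$. Let $e$ be the unit vector in the $\theta$-direction there, and let $f_0$ be the unforced field (4).

Finally, define $a$ by $a\int_0^1\omega(s)e^{-C_1s}ds=1$. Choose a smooth, compactly supported $B(\zeta)$ that equals $a\,\omega(s)\sin2\pi\theta$ near $\mathcal T$ and satisfies $|B|\le a\max\omega$. The open set in Theorem 1 is a neighbourhood of
$$f_\beta=f_0-\beta B(\zeta)\mathbf 1,\tag{8}$$
with $\beta>0$ small.

## VI. Conclusion and Discussion

For regular systems, smoothness of the vector field always improves the exponent in the cost of computing the switching separatrix, but the gain can be arbitrarily small. This happens with three states when only switching outcomes are observed. From four states onwards it also happens for the size of a piecewise convex or concave approximation.

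The examples are worst cases. Their constants may be very small, the polynomial fields are obtained by approximation and are not explicit, and we make no claim about Hill-function models. We leave open whether (2) can hold with four or five states, and whether the lower bound in Theorem 3 can hold with two.

## Appendix: Proofs

Let $\Phi$ be the time-one map of the unforced system, and let $\xi(\mu,\tau)$ be the state at the end of a pulse. Under B1, the transition matrices $U(t,t')$ of the variational equation have positive entries for $t>t'$ [15, Chapter 4]. By compactness, the entries of $D\Phi$ lie in some interval $[c,C]$. Moreover, on $[0,\bar u]\times J$,
$$\partial_\mu\xi=\int_0^\tau U(\tau,t)b\,dt\succeq c\mathbf 1,\qquad\partial_\tau\xi=\mu\,U(\tau,0)b.\tag{9}$$

We use Birkhoff's contraction theorem [16] in the following form. Let $A_0,A_1,\dots$ be matrices with entries in $[c,C]$, and put $Q_k=A_{k-1}\cdots A_0$. Then the entries of $Q_k\mathbf 1$ have bounded ratios, and there is a probability row vector $\varpi$ such that
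$$\left|\frac{(Q_kv)_i}{(Q_k\mathbf 1)_i}-\varpi v\right|\le C'q^k\|v\|\qquad\text{for all }i,\ v\text{ and }k\ge1.\tag{10}$$
The constants $C'$ and $q<1$ depend only on $c,C,n$. In particular, if every $Q_kv$ has both a nonnegative and a nonpositive entry, then $\varpi v=0$.

We first record the structure of $\Sigma$. Results like the second statement below are standard; see [1], [4].

**Lemma 3.** *Let (1) be regular.*

1. *For some $k_0$, we have $D\Phi^{k_0}(x)\mathbf 1\succeq2\cdot\mathbf 1$ for all $x$ near $\Sigma$.*
2. *Every point below a point of $\mathcal A(s^0)$ belongs to $\mathcal A(s^0)$, and every point above a point of $\mathcal A(s^1)$ belongs to $\mathcal A(s^1)$. No two distinct points of $\Sigma$ are ordered.*

*Proof.* **(1)** The set $\Sigma$ is compact and forward invariant. Let $m_k(x)$ be the least entry of $D\Phi^k(x)\mathbf 1$, so that $m_{k+l}(x)\ge m_l(\Phi^kx)\,m_k(x)$. Suppose that $\sup_km_k(x)=\infty$ at every point of a compact forward invariant set. Cover the set by finitely many open sets on each of which some $m_k$ exceeds $2$, and concatenate the corresponding orbit segments. This shows that $m_k\to\infty$ uniformly on the set.

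By B2, this applies to the set $\mathcal E$ of steady states in $\Sigma$. Hence some $m_k$ exceeds $2$ on a neighbourhood of $\mathcal E$.

Now let $x\in\Sigma$. If $f(\Phi^kx)\to0$, the orbit approaches $\mathcal E$, and so $m_k(x)$ is unbounded. Otherwise $f(\Phi^kx)=D\Phi^k(x)f(x)$ always has entries of both signs, since the trajectory would otherwise become monotone and converge. Then (10) gives $\|f(\Phi^kx)\|\le Cq^km_k(x)$, and $m_k(x)$ is again unbounded. The first paragraph therefore applies to $\Sigma$.

**(2)** The trajectory $x(t)$ from the lower corner of $\mathcal D$ increases to the least steady state $x_*$. Suppose that $x_*$ is linearly unstable, and let $\ell\gg0$ be a left Perron vector of $Df(x_*)$. Then the positive quantity $\ell(x_*-x(t))$ eventually increases, although it tends to zero. Hence $x_*=s^0$. Comparison with this trajectory proves the claim for $\mathcal A(s^0)$, and the claim for $\mathcal A(s^1)$ is symmetric.

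It follows that the segment between two ordered points of $\Sigma$ lies in $\Sigma$. If the points are distinct, their difference is $\gg0$ after one time unit. By (1), its least entry then at least doubles every $k_0$ time units. This contradicts the boundedness of $\mathcal D$. ∎

*Proof of Proposition 1.* The existence and uniqueness of $\mu_f(\tau)$ follow from Lemma 3, (9), B3 and the openness of the domains of attraction.

For $x,y\in\mathcal D$, let $A_j$ be the average of $D\Phi$ over the segment from $\Phi^jx$ to $\Phi^jy$. Then $\Phi^ky-\Phi^kx=Q_k(y-x)$. Let $\varpi(x,y)$ be the vector in (10). The normalised first row of $Q_k$ is Lipschitz in $(x,y)$ with constant at most $C^k$. Hence moving $(x,y)$ by a distance $t$ changes $\varpi$ by at most $Cq^k+C^kt$, for every $k\ge1$. Taking $k$ to be a small multiple of $\log(1/t)$ shows that $\varpi$ is Hölder continuous.

Let $x$ and $y$ be the end states of the threshold pulses of lengths $\tau_1\ne\tau_2$. By Lemma 3, $\varpi(x,y)(y-x)=0$. Therefore
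$$\frac{\mu_f(\tau_2)-\mu_f(\tau_1)}{\tau_2-\tau_1}=-\frac{\varpi(x,y)\,\overline{\partial_\tau\xi}}{\varpi(x,y)\,\overline{\partial_\mu\xi}},$$
where the bars denote averages over the segment joining the two pulses. By (9), the right-hand side is a bounded Hölder function of these pulses. So $\mu_f$ is Lipschitz, and letting $\tau_2\to\tau_1$ shows that it has a negative, Hölder continuous derivative.

All the constants used are uniform over regular $g$ that are $C^2$-close to $f$. A pulse off the separatrix keeps its outcome under small perturbations, so $\mu_g$ depends continuously on $g$ at each $\tau$. The uniform $C^{1,\alpha}$ bound and the Arzelà–Ascoli theorem give continuity in $C^1(J)$. ∎

*Proof of Lemma 1.* For $|r|\le1$, the unforced field is $EV+\sigma A\mathbf 1+K(r-\sigma)\mathbf 1$. Differentiating along $E$ and along $\mathbf 1$ in each of the three ranges of $r$ gives
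$$Df=\begin{cases}A+\frac{1-\sigma'}n(K\mathbf 1-A\mathbf 1)\mathbf 1^T+O(r_0),&|r|\le1,\\[2pt] \frac Kn\mathbf 1\mathbf 1^T+O(1+Kr_0),&1\le|r|\le2,\\[2pt] -I+\frac{1+H'}n\mathbf 1\mathbf 1^T,&|r|\ge2.\end{cases}$$
The implied constants do not depend on $K$, $r_0$ or $e$. Choose $K$ large, with $K\mathbf 1\succeq A\mathbf 1$, and then choose $r_0\le1/K$ small. All off-diagonal entries are then uniformly positive.

For $u=0$ and $0\le r\le2$, we have $\dot r=K(r-\chi\sigma)+\chi\sigma\lambda\ge r$, and the case $r<0$ is symmetric. So every trajectory with $r\ne0$ converges to $\pm\rho\mathbf 1$, where the eigenvalues are $-1$ and $-1/2$. At a steady state with $r=0$, the Jacobian is $A$ and has the eigenvalue $\lambda>0$.

If $R>\rho+2\bar u$, the field points strictly inwards at the corners $\pm R\mathbf 1$. By cooperativity it does so on every face.

For large $\mu$, use $r\in[-\rho,0]$ as the independent variable. The resulting equations are smooth in $1/\mu$ up to zero. By the choice of $e'$, the arrival time and arrival point are
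$$\tau=\rho/\mu+O(\mu^{-2}),\qquad\gamma=e/\mu+O(\mu^{-2}).$$
This proves statement 3, and also B3 for large $\bar u$. ∎

*Proof of Lemma 2.* The properties of $\mathcal C$ follow from its definition. For a diagonal $S$, only the last row of $\hat S$ contributes.

Let $S=DV(\zeta)$ and put
$$a_i=\max_{j\ne i}(-\hat S_{ij})+\frac{\lambda-\mathcal C(S)}n,\qquad A=\hat S+a\mathbf 1^T.$$
Then $AE=ES$ and $\mathbf 1^TA=\lambda\mathbf 1^T$, and the off-diagonal entries of $A$ are uniformly positive. To make $A$ smooth, mollify $a_1,\dots,a_{n-1}$ slightly and define $a_n$ by $\sum_ia_i=\lambda$. ∎

*Proof of Theorem 1.* We use the construction of Section V-C. Put $C_2=2+a\max\omega$, which does not depend on $M$. By (7), we can fix $M$ so large that
$$\max\{4M,\,10(C_2+1)\}\le\Lambda\le M^2/200,\qquad8\Lambda\le(M/6)^{1+\alpha}.\tag{11}$$
We then choose, in this order, a small tolerance $\eta$ depending only on $M$ and $\Lambda$, the numbers $\epsilon_0$ and $\delta$, the field $f_0$, the window $\nu J$ together with $\bar u$ and $\mathcal D$, the number $\beta$, and the neighbourhood of $f_\beta$.

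**A. The return map.** Put $h=r/\beta$. Near $r=0$, the field (8) is
$$\dot h=\lambda h-B(\zeta),\qquad\dot\zeta=V(\zeta)+\beta hW(\zeta).$$
These equations are smooth in $\beta$ up to $\beta=0$. At $\beta=0$, one circuit sends $h$ to $\Lambda(h-\sin2\pi\theta)$ and acts on $y$ by (6). Define
$$\mathcal X=\{|h|\le C_2,\ \theta\in\Theta,\ \|v\|\le1/2\},\qquad P_0(h,\theta,v)=\big(\Lambda(h-\sin2\pi\theta),\ \psi(M\theta),\ 0\big).$$
If $\epsilon_0$ and $\beta$ are small and $g$ is $C^2$-close to $f_\beta$, then the return map $P$ of $g$ is within $\eta$ of $P_0$ in $C^2(\mathcal X)$. In particular, $P$ is $8\Lambda$-Lipschitz on the convex set $\mathcal X$.

**B. The basin boundary in the section.** By Lemma 1, the unforced field $g$ has $\dot r>0$ for $C_2\beta\le r\le1$. The compact set $\mathcal D\cap\{r\ge1\}$ remains in $\mathcal A(s^1)$. Hence all states with $h\ge C_2$ lie in $\mathcal A(s^1)$, and similarly all states with $h\le-C_2$ lie in $\mathcal A(s^0)$. Applying $P$ once and using (11), we obtain on $\mathcal X$
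$$h-\sin2\pi\theta\ge\tfrac1{10}\ \Rightarrow\ x\in\mathcal A(s^1),\qquad h-\sin2\pi\theta\le-\tfrac1{10}\ \Rightarrow\ x\in\mathcal A(s^0).\tag{12}$$

The set $\Sigma_0=\Sigma\cap\mathcal X$ is mapped into itself by $P$. We claim that any two of its points satisfy
$$|\Delta h|\le20\max\{|\Delta\theta|,\|\Delta v\|\}.\tag{13}$$
Suppose not, and use primes for the images of the two points. Then
$$|\Delta h'|\ge\big(\Lambda(1-\pi/10)-\eta\big)|\Delta h|>\tfrac\Lambda2|\Delta h|,$$
$$20\max\{|\Delta\theta'|,\|\Delta v'\|\}\le(M+20\eta)|\Delta h|\le\tfrac\Lambda2|\Delta h|.$$
So the images also violate (13), and $|\Delta h|$ grows without bound under iteration. This is impossible in $\mathcal X$.

**C. Images of arcs.** For $d=1$, a *branch* is an interval $|M\theta-j|\le1$ with $j\in5\mathbb Z$. For $d=2$, the only branch is $\mathbb R$. Call an arc in $\mathcal X$ *flat* if it is a graph $(h(\theta),\theta,v(\theta))$ with $|h'|\le21$ and $\|v'\|\le1$.

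For small $\eta$, the map $P$ sends a flat arc lying over a branch to a graph with $\|v'\|\le1/2$. It stretches $\theta$ by a factor of at least $M-1$. If the arc lies in $\Sigma_0$, then its image is flat by (13). For $d=1$, the image of a flat arc over a whole branch covers $[-3/4,3/4]$.

Suppose also that the arc is $C^2$, with $|h''|,\|v''\|\le\kappa$. Under $P_0$, the second derivatives of the image graph are $\Lambda M^{-2}(h''+4\pi^2\sin2\pi\theta)$ and $0$. In general, if $X$ is the image parametrised by the old $\theta$, its component $X_i$ has second derivative
$$\frac{X_i''X_\theta'-X_i'X_\theta''}{(X_\theta')^3}$$
with respect to the new $\theta$. Replacing $P_0$ by $P$ changes $X'$ by $O(\eta)$ and $X''$ by $O(\eta(1+\kappa))$. So the second derivatives of the image graph are at most
$$\frac{\kappa+4\pi^2}{200}+C(M,\Lambda)\,\eta\,(1+\kappa)\le\frac\kappa2+\frac14.\tag{14}$$

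**D. Entry into the section.** Consider first $f_0$. By Lemma 1, the threshold pulses of lengths $\tau\le\tau_1$, for some small $\tau_1$, reach the section along a graph over $\theta$. This graph starts at $(\theta,v)=(0,0)$ and has $\|v'\|\le1/2$ and $d\theta/d\tau>0$. If $d=2$, choose $\nu$ so that $J_0=\nu J\subset(0,\tau_1)$.

If $d=1$, then $(0,0)$ is a fixed point of (6), and the statements of Step C about $\theta$ and $v$ apply to (6). Some iterate therefore stretches an initial piece of the graph over $[0,1/2]$, which contains a whole noncentral branch. One more iterate gives a compact interval of positive pulse lengths whose image is a graph over $[-3/4,3/4]$. Further passages through the central branch give nested intervals with the same property and with lengths tending to zero. Choose one of them, $J_0$, so short that $J_0\subset\nu J$ for some $\nu$.

Let $G(\mu,\tau)$ be the point at which the trajectory of $g$ makes the corresponding crossing of the section. For $d=2$ this is the first crossing. The map $G$ is $C^2$ on a fixed neighbourhood of the graph of $\mu_{f_0}$ over $J_0$, and its $(\theta,v)$-components depend continuously on $g$ in $C^2$. By Proposition 1, $\mu_g$ is $C^1$-close to $\mu_{f_0}$.

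Consequently $G$ maps the separatrix over $J_0$, and each of its sufficiently short chords, to a graph over $\theta$ with $\|v'\|\le1$ and $|d\theta/d\tau|\ge c$. The images of the chords have second derivatives bounded by some $\kappa_0$, which may depend on $\beta$. The image of the separatrix is flat by (13), and for $d=1$ it covers $[-1/2,1/2]$.

**E. Deviation from a chord.** Put $\Gamma_j(\tau)=P^jG(\mu_g(\tau),\tau)$. We say that an interval $I\subset J_0$ has *generation $k$* if $\Gamma_j(I)$ lies over a branch for each $j<k$, and $\Gamma_k(I)$ lies exactly over an integer translate of $[-1/2,1/2]$. By Step C these arcs are flat, and their $\theta$-lengths satisfy $l_j\le2^{j-k}$.

Let $\ell$ be the affine function that agrees with $\mu_g$ at the endpoints of $I$, and put $L_j(\tau)=P^jG(\ell(\tau),\tau)$. Take $k$ so large that Step D applies to this chord and $2^{-k}\kappa_0\le1/2$. We claim that for $j\le k$ the arc $L_j(I)$ is flat, with second derivatives at most
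$$\bar\kappa_j=2^{-j}\kappa_0+\tfrac12.$$

We argue by induction on $j$. Step D for $j=0$, and Step C with (14) for $j>0$, show that $L_j(I)$ is a graph with $\|v'\|\le1$ and the stated second derivatives. It has the same endpoints as $\Gamma_j(I)$, so it lies over the same interval. These endpoints belong to $\Sigma_0$, and $\bar\kappa_jl_j\le1$. The mean value theorem, (13) and (12) now give
$$|h'|\le20+\bar\kappa_jl_j\le21,\qquad|h|\le\tfrac{11}{10}+\tfrac18\bar\kappa_jl_j^2\le2.$$
This proves the claim.

At the endpoints of $L_k(I)$ we have $\sin2\pi\theta=0$. Hence $|h|\le\frac1{10}+\frac18<\frac14$ along the whole arc. At the two points where $\sin2\pi\theta=\mp1$, the quantity $h-\sin2\pi\theta$ is therefore above $3/4$ and below $-3/4$, respectively. By (12), one of the two corresponding pulses switches the system and the other does not. Also by (12), both points are at distance at least $1/16$ from $\Sigma_0$.

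On the other hand, Step A gives
$$\|L_k(\tau)-\Gamma_k(\tau)\|\le C(8\Lambda)^k\,|\ell(\tau)-\mu_g(\tau)|.$$
It follows that both $\mu_g-\ell$ and $\ell-\mu_g$ exceed $c(8\Lambda)^{-k}$ somewhere on $I$.

If a convex function is within $\varepsilon$ of $\mu_g$ on $I$, then $\mu_g\le\ell+2\varepsilon$ there. A concave one gives $\mu_g\ge\ell-2\varepsilon$. Thus every convex or concave $\varphi$ satisfies
$$\sup_I|\mu_g-\varphi|\ge c(8\Lambda)^{-k}\ge c(M/6)^{-k(1+\alpha)}.\tag{15}$$

**F. Counting.** Let $d=1$. The interval $[-1/2,1/2]$ contains at least $M/6$ whole branches, so there are at least $(M/6)^k$ disjoint intervals of generation $k$. Let $k$ be the largest integer for which the right-hand side of (15) exceeds $\varepsilon$. Each of these intervals must then contain a point of any admissible partition. This proves statement 1 for small $\varepsilon$, and hence for $\varepsilon\le1$ after decreasing $c$.

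Let $d=2$, and let $I\subset J_0$ be short. The arc $\Gamma_k(I)$ has $\theta$-length at least $c|I|(M/6)^k$. For the least $k$ that makes this bound at least $2$, the interval $I$ contains an interval of generation $k$. Now (15) gives (2). Longer intervals are handled by decreasing $c$, and statement 1 follows from (2).

Finally, near a point of twice differentiability, $\mu_g$ would be within $O(|I|^2)$ of its tangent line. This contradicts (2). ∎

For Theorem 2 we need two known results. Let $\|\cdot\|_m$ denote the supremum of the partial derivatives of orders $1,\dots,m$.

- **Yomdin–Gromov lemma** [14, Section 3]; see also [17]. Let $G:[0,1]^2\to\mathbb R^n$ be $C^m$, with all partial derivatives of order exactly $m$ bounded by one. Then the preimage of any unit ball is covered by the images of at most $C(m,n)$ maps $\psi:[0,1]^2\to[0,1]^2$ with $\|\psi\|_m\le1$ and $\|G\circ\psi\|_m\le1$.
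- **Zero entropy** [18]. Under B1 with $n\le3$, the map $\Phi$ has zero topological entropy. Indeed, the flow on each compact limit set is topologically equivalent to a Lipschitz flow on a compact invariant set in $\mathbb R^{n-1}$ [15, Chapter 3]. Recurrent points are therefore stationary or periodic, and the variational principle applies.

*Proof of Theorem 2.* **A. Pulses that stay near $\Sigma$.** We claim that there are $\delta_0,\lambda_0>0$ such that
$$\operatorname{dist}\big(\Phi^j\xi(\mu,\tau),\Sigma\big)\le\delta_0\ \text{ for all }j\le k\quad\Longrightarrow\quad|\mu-\mu_f(\tau)|\le Ce^{-\lambda_0k}.\tag{16}$$
Since $\Sigma$ is compact and unordered, a point that is close to $\Sigma$ and ordered with some $y\in\Sigma$ must be close to $y$. For small $\delta_0$, the segments from $\Phi^j\xi(\mu,\tau)$ to $\Phi^j\xi(\mu_f(\tau),\tau)$ therefore lie in the neighbourhood of Lemma 3(1).

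By (9), the smallest absolute entry of the difference of these two points is initially at least $c|\mu-\mu_f(\tau)|$. It at least doubles every $k_0$ steps and remains bounded. This proves (16).

**B. Covering the separatrix.** Choose $L>0$ with $\|D\Phi\|\le e^L$. Fix large integers $m$ and $T$, and put $F=\Phi^T$. Choose $\delta$ so small that $2\delta e^{LT}\le\delta_0$ and the map $y\mapsto\delta^{-1}F(\delta y)$ has $\|\cdot\|_m\le e^{LT}$.

Identify $[0,\bar u]\times J$ with the unit square. A *chart of level $j$* is a map $\psi$ of the square into itself with $\|\psi\|_m\le1$ and $\|\delta^{-1}F^j\circ\xi\circ\psi\|_m\le1$. Finitely many charts of level zero cover the square.

Fix $x\in\Sigma$ and a chart $\psi$ of level $j$. The derivatives of order $m$ of $\delta^{-1}F^{j+1}\circ\xi\circ\psi$ are at most $C(m,n)e^{LT}$. After we divide the domain into $C(m,n)e^{2LT/m}$ squares and rescale, they are at most one. Apply the Yomdin–Gromov lemma on each square, with the unit ball about $\delta^{-1}F^{j+1}x$. Then subdivide by a factor depending only on $m$, to restore the bound on the composed charts.

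This gives at most $C_3e^{2LT/m}$ charts of level $j+1$, where $C_3=C_3(m,n)$. Their images lie in that of $\psi$ and cover all its pulses for which $F^{j+1}\xi$ is within $\delta$ of $F^{j+1}x$.

By zero entropy, there are at most $Ce^k$ points $x\in\Sigma$ such that every $F$-orbit in $\Sigma$ stays within $\delta$ of one of their orbits up to step $k$. The separatrix is therefore covered by at most $C(C_3e^{1+2LT/m})^k$ charts of level $k$, and we may assume that each meets it.

The image of such a chart under $F^j\circ\xi$ has diameter at most $2\delta$ for every $j\le k$. By (16), the whole chart lies within vertical distance $Ce^{-\lambda_0Tk}$ of the separatrix.

**C. Polynomial arcs.** Let $k$ be the least integer with $e^{-\lambda_0Tk}\le\varepsilon$. In the domain of each chart, take a segment joining a point of least $\tau$ to a point of greatest $\tau$. Divide it into $\lceil\varepsilon^{-1/m}\rceil$ equal parts. On each part, interpolate $\psi$ at $m$ equally spaced points, including the endpoints.

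The resulting polynomial arcs are within $C\varepsilon$ of the chart, and their $\tau$-projections cover $J$. Since $\mu_f$ is Lipschitz, over $J$ they are within vertical distance $C\varepsilon$ of the separatrix.

Discard the vertical arcs. Cut each of the others at the zeros of $\tau'$ and the sign changes of $\tau'\mu''-\tau''\mu'$. This leaves $O(m)$ convex or concave graphs per arc. Hence
$$N_f(C\varepsilon)\le C\varepsilon^{-\alpha'},\qquad\alpha'=\frac1m+\frac{2L}{\lambda_0m}+\frac{1+\log C_3}{\lambda_0T}.$$
Choosing first $m$ and then $T$ large makes $\alpha'\le\alpha$. ∎

*Proof of Theorem 3.* **(1)** By Proposition 1 and compactness, the separatrices are bounded in $C^{1,\alpha'}(J)$ for some $\alpha'>0$. Use bisection at $O(\varepsilon^{-1/(1+\alpha')})$ equally spaced pulse lengths, and interpolate linearly. Any $\alpha<\alpha'$ absorbs the logarithmic cost of bisection.

**(2) A. The family.** We use (5). For small $\beta$ and $p$, these systems are cooperative on $\mathbb R^n$ and strictly regular for large $\bar u$ and $\mathcal D$. The state $s^0$ is $(r,\zeta)=(-\rho,p)$. Since $B\ge0$, every state with $r>0$ is attracted to $s^1$. For $|\zeta|\le4$ the equations are
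$$\dot r=H_1(r)+\beta B(\zeta)+u,\qquad\dot\zeta=(2\chi(r)-1)\zeta+\omega(r+2)e+p,\tag{17}$$
where $H_1=H+\chi\sigma(1+\alpha-K)$.

Put $Z=\zeta+p$. Near $r=0$ and off the support of $B$, the unforced equations (17) become
$$\dot r=(1+\alpha)r,\qquad\dot Z=Z.\tag{18}$$
For $p=0$, the trajectory from $(r,Z)=(0,(0,1))$ meets the region where $B>0$, and so it converges to $s^1$. Hence a fixed neighbourhood $\mathcal N$ of this point is attracted to $s^1$ for all small $p$.

**B. Where the reference pulses end.** For $\tau>0$, let $\mu_0(\tau)$ be the magnitude that takes $\dot r=H_1(r)+\mu$ from $-\rho$ to $0$ in time $\tau$. This is a decreasing function that does not depend on $p$.

We have $\mu_0>3K$, because $H_1(-3)=-3K$. Also $H_1\ge-2K$ on $[-2,0]$, so this interval is crossed in time at most $2$. Before that, $\zeta$ remains equal to $p$. For small $e_1$ and $p$, it follows that $|\zeta|<1$ throughout the pulse $(\mu_0(\tau),\tau)$, for every $\tau>0$. The term $B$ is therefore inactive.

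By linearity of (17) in $\zeta$, this pulse ends at
$$r=0,\qquad Z=k(\tau)\big(q(\tau)e+p\big),$$
where the scalars $k,q$ do not depend on $e$ or $p$, and $1\le k\le C$. Since $\dot r\le\mu_0$, we have $\int\omega(r+2)\,dt\ge1/\mu_0$, and hence $q(\tau)\ge c/\mu_0(\tau)$. So $q$ is bounded away from zero on every half-line $[\tau_1,\infty)$ with $\tau_1>0$.

As in Lemma 1(3), $q$ is smooth up to zero, with $q(0)=0$ and $q'(0)>0$. For small $\nu$ we thus have
$$|q(\tau)-q(\tau_*)|\ge c\min\{|\tau-\tau_*|,1\}\qquad\text{for all }\tau>0,\ \tau_*\in\nu J.\tag{19}$$

**C. A narrow dent.** Given $\tau_*\in\nu J$ and a small $\delta>0$, take $p=(-e_1q(\tau_*),\delta)$. This is an admissible parameter if $\nu$ is small. The reference pulse of length $\tau$ then ends at
$$Z=k(\tau)\big(e_1(q(\tau)-q(\tau_*)),\ \delta\big).$$

By (19), there is $C_4$ such that $|Z_2|\le|Z_1|$ whenever $|\tau-\tau_*|\ge C_4\delta$. In that case (18) carries $Z$ along a ray that misses the support of $B$. The trajectory then leaves the disc $|\zeta|\le4$ and cannot return, because the field points outwards on its boundary. So $r$ remains zero for ever. By monotonicity, a pulse of length $\tau$ switches the system exactly when $\mu>\mu_0(\tau)$.

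Now apply the pulse $(\mu_0(\tau_*)-c_1\delta^{1+\alpha},\ \tau_*)$. It ends within $Cc_1\delta^{1+\alpha}$ of $(r,Z)=(0,(0,k(\tau_*)\delta))$. By (18), after a further time $\log(1/(k(\tau_*)\delta))$ the state is within $Cc_1$ of $(0,(0,1))$. For a small $c_1$, independent of $\tau_*$ and $\delta$, this state lies in $\mathcal N$, and the pulse switches the system.

Thus the separatrix lies at least $c_1\delta^{1+\alpha}$ below $\mu_0$ at $\tau_*$. Yet every simulation with $|\tau-\tau_*|\ge C_4\delta$ gives the answer predicted by $\mu_0$.

**D. Counting simulations.** Choose $\delta$ so that $c_1\delta^{1+\alpha}=3\varepsilon$. Choose $N\ge c/\delta$ points $\tau_*\in\nu J$ whose intervals $|\tau-\tau_*|\le C_4\delta$ are disjoint. No function is within $\varepsilon$ of two of the resulting $N$ separatrices.

Consider an algorithm that makes at most $Q$ simulations. Fix its random choices, and answer each simulation according to $\mu_0$. Its queries meet at most $Q$ of the $N$ intervals. On each of the remaining systems it receives exactly these answers and returns the same function, which is correct for at most one of them.

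Averaging over the $N$ systems and the random choices, the probability of success is at most $(Q+1)/N$. Therefore
$$Q\ge N/2-1\ge c\,\varepsilon^{-1/(1+\alpha)}.$$
Rescaling time by $\nu$ gives the family (3) on the window $J$. ∎
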